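# Minimax tuning of the exact optimal scale in two-scale kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-scale density estimator removes the leading bias by combining the bandwidths $h$ and $ah$. Yu, Wang, Yang and Jiang (2022) estimated the scale $a$ minimizing an approximate point-wise mean squared error (MSE), at rate $n^{-2/13}$ under Hölder smoothness 7. We study the minimizer of the exact MSE. We assume smoothness $\beta>4$, a smooth kernel with light tails satisfying a convexity condition (the Gaussian kernel qualifies), and $n^{-1/3}\ll h\lesssim n^{-1/9}$. We identify two non-degenerate types of points. At regular points the optimal second bandwidth tends to zero. At remote points, which fill an interval for every such density, it has a positive limit. For both types we find and attain the local minimax relative rate for estimating the optimal scale, when that scale stays away from 1. For $\beta=7$ and $h\asymp n^{-1/9}$ the two rates are $n^{-1/5}$ and $n^{-1/3}$. The resulting density estimator asymptotically matches the best fixed scale at every point of positive density.

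**Keywords** Bias reduction · Kernel density estimation · Minimax rate · Tuning parameter selection

## 1 Introduction

Kernel smoothing is a standard way to estimate a density $f$ from independent observations $X_1,\dots,X_n$. With a symmetric kernel $K$ and bandwidth $h$, the estimator
$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)$$
has bias of order $h^2$. Schucany and Sommers (1977) reduced this to $h^4$ with the two-scale estimator
$$\hat f_{a,h}(x)=\frac{\hat f_h(x)-a^{-2}\hat f_{ah}(x)}{1-a^{-2}},\qquad a>1.\tag{1}$$
Global choices of $a$ were studied by Wand and Schucany (1990) and Jones and Foster (1993).

Yu et al. (2022) allowed $a$ to depend on $x$. Write $\mu_j=\int w^jK(w)dw$, $R=\int K^2$, $C_1=\mu_4f^{(4)}(x)/24$ and $C_2=Rf(x)$. Their target is the root $a_x^*>1$ of
$$\frac{4a^5+5a^2-1}{(a^2-1)^3a^5}=\frac{4nh^9C_1^2}{C_2},\tag{2}$$
which exists when $C_1C_2\ne0$. Their main result, Theorem 2, estimates $a_x^*$ with error $O_p(n^{-2/13})$ for smoothness 7 and $h\asymp n^{-1/9}$.

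A higher-order pilot improves this rate to $n^{-1/5}$, as Stone's (1980) rates for derivatives suggest (Proposition 2). However, $a_x^*$ need not be close to the MSE-optimal scale, for two reasons. The derivation of (2) discards the covariance of $\hat f_h(x)$ and $\hat f_{ah}(x)$, which for fixed $a$ has the same order $1/(nh)$ as the variances. More seriously, it expands the bias as $ah\to0$, whereas the optimal $ah$ may stay away from zero.

We therefore minimize the exact MSE over all scales. Under the assumptions of Section 2, Theorem 1 locates the minimizer. Our main result, Theorem 2, gives matching upper and lower bounds for estimating it at non-degenerate points where it stays away from 1. For smoothness 7 and $h\asymp n^{-\alpha}$, the comparison is as follows.

| Result | Target | Bandwidth | Relative error |
|---|---|---|---|
| Yu et al. (2022) | root of (2) | $\alpha=1/9$ | $O_p(n^{-2/13})$ |
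| Theorem 2, regular point | exact optimum | $1/9\le\alpha<1/3$ | $n^{-\max(1/5,\alpha)}$, minimax |
| Theorem 2, remote point | exact optimum | $1/9\le\alpha<1/3$ | $n^{-1/3}$, minimax |

Theorem 3 bounds the risk of the tuned density estimator. Theorem 4 allows unknown smoothness and a data-driven $h$, at a logarithmic cost.

Several ideas come from work on a single bandwidth. Hall (1993), Fan et al. (1996) and Hazelton (1999) studied local bandwidth selectors and their rates. Berg et al. (2007) obtained fast rates using infinite-order pilots. Hazelton (1998) and Sain and Scott (2002) observed that a non-shrinking bandwidth can make $\hat f_h(x)$ unbiased. Remote points are a two-scale analogue, in which a non-shrinking bandwidth cancels the bias of a shrinking one. Our selector is a smoothed bootstrap, as in Faraway and Jhun (1990) and Hazelton (1999). Theorem 3 follows the tradition of Woodroofe (1970). To our knowledge, the classification of the exact optimal scale and its minimax rates are new.

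Section 2 states the results, Section 3 works out the Gaussian case, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Two-scale kernel density estimator: exact tuning

Let $\Sigma(\beta,L)$ be the densities on $\mathbb R$ with $|f^{(l)}(y)-f^{(l)}(z)|\le L|y-z|^{\beta-l}$, where $l$ is the largest integer strictly below $\beta$. Throughout, $f\in\Sigma(\beta,L)$ with $\beta>4$, and $x$ is a fixed point with $f(x)>0$.

With $s=a^2$, estimator (1) has bandwidth $h$ and kernel
$$J_s(w)=\frac{sK(w)-s^{-1/2}K(w/\sqrt s)}{s-1}.$$
We include the limits $J_1=(3K+wK')/2$ and $J_\infty=K$, so that $a\in[1,\infty]$. We assume the following.

- **(A1)** $K$ is a symmetric $C^3$ probability density, and $|K^{(j)}(w)|\le C(1+|w|)^{-6-j}$ for $0\le j\le3$.
- **(A2)** $W(s)=\int J_s^2-R$ is convex on $[1,\infty)$.
- **(A3)** $nh^3\to\infty$ and $nh^9=O(1)$.

Assumption (A2) is used only at the regular points defined below.

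### 2.1 The optimal scale for a given $h$

For a bounded continuous function $\phi$, put $B_\phi=\int J_{a^2}(w)\phi(x+hw)dw-\phi(x)$ and
$$M_\phi(a)=B_\phi^2+\frac1{nh}\int J_{a^2}(w)^2\phi(x+hw)dw-\frac{(\phi(x)+B_\phi)^2}{n}.\tag{3}$$
Then $M_f(a)$ is exactly the MSE of $\hat f_{a,h}(x)$. The function $M_\phi$ is continuous on $[1,\infty]$. Let $a_n(\phi)$ be its smallest minimizer, and write $a_n=a_n(f)$.

**Proposition 1.** *Let $\lambda_n=nh^9C_1^2/f(x)$ and $\Psi_n(s)=\lambda_ns^2+W(s)$. Under (A1) and (A3), uniformly for bounded $a$,*
$$nhM_f(a)=f(x)\{R+\Psi_n(a^2)\}+o(1).$$
*Every scale mixture of centred normal densities that satisfies (A1) also satisfies (A2).*

Unbounded scales are governed by
$$G(t)=\int K(w)f(x+tw)dw-f(x)-\tfrac12\mu_2t^2f''(x),\qquad t>0.$$
If $f''(x)\neq0$, the zeros of $G$ form a bounded set. We call $x$

- **regular** if $f''(x)f^{(4)}(x)\ne0$ and $G$ has no positive zero;
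- **remote** if $f''(x)\ne0$ and $G$ has a largest positive zero $t_0$, with $G'(t_0)\ne0$.

These are the non-degenerate points referred to above.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) If $x$ is regular, the minimizer of $M_f$ is unique for large $n$. It satisfies $a_n\asymp(nh^9)^{-1/6}$ and $a_n^2/\sigma_n\to1$, where $\sigma_n$ minimizes $\Psi_n$ on $[1,\infty)$.*

*(ii) If $x$ is remote, the minimizer is unique for large $n$, $a_nh\to t_0$, and $nhM_f(a_n)\to C_2$.*

*(iii) If $x$ is not regular, then $a_n\to\infty$.*

*(iv) Every $f\in\Sigma(\beta,L)$ has a non-empty open interval of remote points.*

**Remark 1.** Let $h\asymp n^{-1/9}$. Then $a_n$ is bounded if and only if $x$ is regular. At a remote point with $C_1\ne0$, the root $a_x^*$ is bounded, so $a_x^*/a_n\to0$. Proposition 1 and the positivity of $W$ (Lemma 1) give
$$M_f(a_x^*)/M_f(a_n)\ge1+nh^9C_1^2/C_2+o(1).$$
Thus even perfect knowledge of $a_x^*$ leaves a first-order loss there.

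### 2.2 Estimating the optimal scale

Fix an integer $\bar\beta\ge\beta$. Let $\Lambda$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\bar\beta$. Let $\tilde f_b$ be the kernel estimator with kernel $\Lambda$ and bandwidth $b$. We minimize (3) with $\phi=\tilde f_b$, and set
$$\tilde a=a_n(\tilde f_b),\qquad b=n^{-1/(2\beta+1)},\qquad\epsilon_n=\frac{b^{\beta-2}}{\max(b,a_nh)^2}.\tag{4}$$
The selector $\tilde a$ does not use the type of $x$.

Put $\|\phi\|_*=\max_{0\le j\le4}\|\phi^{(j)}\|_\infty$ and $\mathcal F_n=\{g\in\Sigma(\beta,L):\|g-f\|_*\le1/\log n\}$.

**Theorem 2.** *Assume (A1)–(A3), and let $x$ be regular or remote.*

*(i) The selector satisfies*
$$\lim_{A\to\infty}\limsup_n\sup_{g\in\mathcal F_n}\Pr\nolimits_g\big(|\tilde a/a_n(g)-1|>A\epsilon_n\big)=0.$$

*(ii) If $f\in\Sigma(\beta,L')$ with $L'<L$, and $\liminf a_n>1$, then for some $c>0$,*
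$$\liminf_n\inf_{\check a}\sup_{g\in\mathcal F_n}\Pr\nolimits_g\big(|\check a/a_n(g)-1|\ge c\epsilon_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators.*

*(iii) If $x$ is regular and $\liminf\lambda_n>-W'(1)/2$, then $\Pr_f(\tilde a=a_n=1)\to1$.*

By Theorem 1,
$$\epsilon_n\asymp\begin{cases}\min\big\{n^{-\frac{\beta-4}{2\beta+1}},\ (nh^3)^{1/3}n^{-\frac{\beta-2}{2\beta+1}}\big\},&x\text{ regular},\\[3pt] n^{-\frac{\beta-2}{2\beta+1}},&x\text{ remote}.\end{cases}$$
So for $h\asymp n^{-1/9}$, an interior optimal scale is as hard to estimate as $f^{(4)}(x)$ at a regular point. At a remote point it is only as hard as $f''(x)$.

For direct comparison, we record the corresponding result for the root of (2).

**Proposition 2.** *Let $h\asymp n^{-1/9}$, $f^{(4)}(x)\ne0$ and $0<\mu_4,R<\infty$. Solving (2) with $\tilde f_b$ in place of $f$ estimates $a_x^*$ with error $O_p(n^{-(\beta-4)/(2\beta+1)})$. If $f\in\Sigma(\beta,L')$ with $L'<L$, this rate is optimal in the sense of Theorem 2(ii).*

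The next result needs no non-degeneracy and no sample splitting.

**Theorem 3.** *Under (A1)–(A3), at every $x$ with $f(x)>0$,*
$$\frac{\mathrm E\{\hat f_{\tilde a,h}(x)-f(x)\}^2}{\min_{1\le a\le\infty}\mathrm{MSE}(\hat f_{a,h}(x))}\to1.$$

When $\beta$ is unknown we use Lepski's method (see Lepski and Spokoiny, 1997). Put $\omega_n=\log n\log\log n$ and $\tau_j(b)=\{\omega_n/(nb^{2j+1})\}^{1/2}$. Among the powers of 2 in $[n^{-1/2},1]$, let $\hat b$ be the largest $b$ such that
$$\|\tilde f_b^{(j)}-\tilde f_{b'}^{(j)}\|_\infty\le\tau_j(b')\quad\text{for all grid values }b'\le b\text{ and }0\le j\le4.$$

**Theorem 4.** *Assume (A1), (A2) and $4<\beta\le\bar\beta$. Let $\tilde a=a_n(\tilde f_{\hat b})$, and define $\bar\epsilon_n$ as $\epsilon_n$ with $b=(\omega_n/n)^{1/(2\beta+1)}$. If $x$ is regular or remote, and $\underline h\le\bar h$ both satisfy (A3), then*
$$\sup_{\underline h\le h\le\bar h}\frac{|\tilde a/a_n-1|}{\bar\epsilon_n}=O(1)\quad\text{almost surely}.$$
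*Theorem 3, with deterministic $h$, also holds for this selector.*

The displayed bound can therefore be evaluated at any data-driven $h\in[\underline h,\bar h]$, including one chosen by cross-validation.

## 3 Examples

For the Gaussian kernel, direct integration gives
$$\frac{W(s)}R=\frac{s^2-2s\sqrt{2/(1+s)}+s^{-1/2}}{(s-1)^2}-1=\frac{11}{16}-\frac{27}{64}(s-1)+O((s-1)^2).$$
At a regular point, $a_n=1$ eventually if $\liminf nh^9C_1^2/C_2>27/128$. For example, when this ratio equals $1/4$, equation (2) gives $a_x^*\approx1.65$ although the optimum is 1.

Now let $f$ also be standard normal. Let $F(u)$ be the $N(0,1+u)$ density at $x$, so that $G(\sqrt u)=\int_0^u\{F'(r)-F'(0)\}dr$. The sign of $F'(0)$ is that of $x^2-1$, and $F'(\infty)=0$. The sign of $F''(u)$ is that of $z^2-6z+3$, with $z=x^2/(1+u)$. There are two cases.

- If $x^2<3-\sqrt6$ or $1<x^2<3+\sqrt6$, then $F'-F'(0)$ has no positive zero. Hence $x$ is regular.
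- If $3-\sqrt6<x^2<1$ or $x^2>3+\sqrt6$, then $F'-F'(0)$ has exactly one positive zero, changes sign there, and has a non-zero limit. Hence $G$ has one positive zero, which is simple, and $x$ is remote.

Theorem 2(i) thus covers all but six points. The remote set is approximately $\{0.742<|x|<1\}\cup\{|x|>2.334\}$.

## 4 Discussions

The optimal scale depends on the global shape of $f$ through $G$. A formula involving only derivatives at $x$ misses this dependence, while minimizing (3) captures it.

The exact analysis uses stronger kernel assumptions than Yu et al. (2022), although it covers the Gaussian kernel used in their simulations. The results are point-wise in $x$ and asymptotic, and we have not studied finite-sample performance. Theorem 3 covers degenerate points, such as those where the largest zero of $G$ is multiple, but we do not determine the rate for the scale there. We also give no lower bound at the transition to $a_n=1$.

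## 5 Appendix: Technical Lemmas and Proofs

The derivatives of $g\in\Sigma(\beta,L)$ up to order $l$ are bounded in terms of $\beta$ and $L$. Indeed, its Taylor polynomial at $y$ has $L^1[y-1,y+1]$ norm at most $1+2L$, and all norms on polynomials of degree at most $l$ are equivalent.

Write $v=h^2$, $u=sv$ and $\partial=s\,d/ds=u\,d/du$. Functions $\phi$ have four bounded continuous derivatives, and $\phi_n\to f$ means $\|\phi_n-f\|_*\to0$. Statements proved for every such sequence hold uniformly over shrinking neighbourhoods of $f$, since otherwise one could select a violating sequence. The same applies to sequences of bandwidths in $[\underline h,\bar h]$.

**Lemma 1.** *Let $W_\phi(s)=\int(J_s^2-K^2)(w)\phi(x+hw)dw$. Then $W(s)\asymp1/s$ on $[1,\infty)$, and $sW(s)\to2R$ as $s\to\infty$. For $k=0,1,2$ and $\phi_n\to f$,*
$$s|\partial^kW_\phi(s)|\le C\|\phi\|_\infty,\qquad\sup_ss|\partial^kW_{\phi_n}(s)-f(x)\partial^kW(s)|\to0.$$

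*Proof.* Put $K_s(w)=s^{-1/2}K(w/\sqrt s)$, and let a dot denote $d/ds$. Then
$$H_s:=J_s-K=\frac{K-K_s}{s-1}=-\int_0^1\dot K_{1+\theta(s-1)}\,d\theta.$$
By (A1), $H_s$ is a $C^2$ map from $[1,\infty)$ to $L^2$. Since $\|\partial^kK_s\|_2=O(s^{-1/4})$, we have $s\partial^kH_s\to(-1)^kK$ in $L^2$ as $s\to\infty$.

Hence $s\partial^k(J_s^2-K^2)$ is continuous in $L^1$ with limit $2(-1)^kK^2$, so its range is relatively compact. This gives the limit of $sW(s)$ and the first bound. Integration against $\phi_n(x+h\,\cdot)-f(x)$ defines uniformly bounded functionals on $L^1$ that tend to zero point-wise. They converge uniformly on compact sets, which gives the second bound.

Finally, the triangle inequality gives $\|J_s\|_2\ge\|K\|_2(s-s^{-1/4})/(s-1)$. The last factor exceeds 1 and tends to $5/4$ as $s\downarrow1$. Thus $W>0$ on $[1,\infty)$, and $W(s)\asymp1/s$. □

For the bias, let $F_\phi(u)=\int K(w)\phi(x+\sqrt uw)dw$. With square brackets denoting divided differences,
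$$B_\phi=-vP_\phi(u),\qquad P_\phi(u)=F_\phi[v,u]-F_\phi[0,v]=uF_\phi[0,v,u].$$
Also put $P_0(u)=G(\sqrt u)/u$ and $P_0(\infty)=-\mu_2f''(x)/2$.

**Lemma 2.** *(a) For $u\ge v$, $\ |P_\phi|+|\partial P_\phi|\le C\min\{\|\phi''\|_\infty,\,u\|\phi^{(4)}\|_\infty\}$.*

*(b) Suppose $\phi_n\to f$, $v\to0$ and $v\le u\to u_*$. For $k=0,1,2$:*

- *if $u_*=0$, then $\partial^kP_{\phi_n}(u)/u\to C_1$;*
- *if $0<u_*<\infty$, then $\partial^kP_{\phi_n}(u)\to\partial^kP_0(u_*)$;*
- *if $u_*=\infty$, then $P_{\phi_n}(u)\to P_0(\infty)$ and $\partial P_{\phi_n}(u)\to0$.*

*Here $f$ may be any function with four bounded continuous derivatives.*

*Proof.* For an even kernel $\eta$, let $T\eta(w)=\frac12\int_w^\infty z\eta(z)dz$ and $S\eta=-\frac12(w\eta)'$. Integration by parts, followed by differentiation of the rescaled kernel, gives
$$\partial^kF_\phi^{(j)}(u)=\int S^kT^jK(w)\,\phi^{(2j)}(x+\sqrt uw)dw,\qquad0\le j,k\le2.\tag{5}$$
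These kernels are integrable by (A1), and have integral zero when $k\ge1$. Moreover $F_f'(0)=\mu_2f''(x)/2$ and $F_f''(0)=2C_1$, so $P_0(u)=F_f[0,u]-F_f'(0)$.

The integral formulas for divided differences read
$$P_\phi(u)=\int_0^1\{F_\phi'((1-r)v+ru)-F_\phi'(rv)\}dr=u\iint_{\theta,r\ge0,\ \theta+r\le1}F_\phi''(\theta v+ru)\,d\theta\,dr.$$
Applying $\partial$ inside either integral produces a factor $ru$, which is at most the argument of the function being differentiated. Thus (5) proves (a).

In (b), let $u_*=0$. By (5), uniformly for $0<z\le u$, we have $F_{\phi_n}''(z)\to2C_1$ and $z^kF_{\phi_n}^{(2+k)}(z)\to0$ for $k=1,2$. The double integral gives the claim.

In the other two cases use
$$P_\phi(u)=\frac{F_\phi(u)-F_\phi(v)}{u-v}-F_\phi[0,v].$$
Here $F_{\phi_n}[0,v]\to F_f'(0)$. By (5), the functions $\partial^kF_{\phi_n}$ are bounded and converge uniformly to $\partial^kF_f$. The claims follow. □

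The functionals bounded in Lemma 1 and Lemma 2(a) are integrals of $\phi$, $\phi''$ or $\phi^{(4)}$ against deterministic signed measures, and the proofs bound their total variations. By Minkowski's inequality, these bounds also hold in mean square for random $\phi$, with $\sup_y\{\mathrm E\,\phi^{(j)}(y)^2\}^{1/2}$ replacing $\|\phi^{(j)}\|_\infty$.

We next rewrite the criterion as $nhM_\phi(\sqrt s)=N_\phi(s)+\int K(w)^2\phi(x+hw)dw-h\phi(x)^2$, where
$$N_\phi(s)=(n-1)h^5P_\phi(u)^2+2h^3\phi(x)P_\phi(u)+W_\phi(s).\tag{6}$$
The middle term has absolute value at most $(nh)^{-1/2}\{nh^5P_\phi^2+h^2\phi(x)^2\}$. By Lemma 1, for $\phi_n\to f$ and uniformly in $s\in[1,\infty]$,
$$N_{\phi_n}(s)=(1+o(1))\{nh^5P_{\phi_n}(u)^2+f(x)W(s)\}+o(h^2).\tag{7}$$

We also use an elementary inequality. Suppose $s$ and $\tilde s$ minimize $N$ and $\tilde N$ on an interval where $\tilde N''\ge d>0$. The first-order conditions give
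$$d(\tilde s-s)^2\le\{\tilde N'(\tilde s)-\tilde N'(s)\}(\tilde s-s)\le\{N'(s)-\tilde N'(s)\}(\tilde s-s).$$
Hence, even at an end point,
$$d\,|\tilde s-s|\le|\tilde N'(s)-N'(s)|.\tag{8}$$

**Lemma 3.** *Let $\phi_n\to f$. Put $\bar s_n=\sigma_n$ if $x$ is regular, and $\bar s_n=t_0^2/v$ if $x$ is remote. For large $n$ the minimizer of $N_{\phi_n}$ is unique, and its ratio to $\bar s_n$ tends to 1. For every sequence $s\ge1$ with $s/\bar s_n\to1$,*
$$s^2N_{\phi_n}''(s)\asymp nh^5u^2.\tag{9}$$
*In the regular case $\sigma_n\asymp(nh^9)^{-1/3}$.*

*Proof. Regular case.* Let $m_n=(nh^9)^{1/3}=O(1)$ and $\rho_n=(nh^3)^{-1/3}\to0$. Then $m_n=v/\rho_n=nh^5\rho_n^2$ and $h^2=o(m_n)$.

Since $C_1\neq0$ and $P_0$ has no zero in $(0,\infty]$, Lemma 2(b) and compactness give $|P_{\phi_n}(u)|\ge c\min(u,1)$ for all $u\ge v$ and large $n$. Evaluating (7) at $s=\max(1,1/m_n)$ shows that $\min N_{\phi_n}=O(m_n)$. By (7) again, every minimizer has $1/s=O(m_n)$ and $\min(u,1)=O(\rho_n)$. Hence $s\asymp1/m_n$. Likewise $\sigma_n\asymp1/m_n$, because $\Psi_n(s)\asymp m_n^3s^2+1/s$.

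For any $s\asymp1/m_n$ we have $u\asymp\rho_n$. Lemmas 1 and 2 applied to (6) give
$$\partial^kN_{\phi_n}(s)=f(x)\partial^k\Psi_n(s)+o(m_n),\qquad k=0,1,2.\tag{10}$$
By (A2) and Lemma 1, $2\lambda_ns^2\le s^2\Psi_n''(s)\le2\lambda_ns^2+C/s$. Therefore $s^2N_{\phi_n}''\asymp m_n$ in this range, which proves (9) and uniqueness. Applying (8) to $f(x)\Psi_n$ and $N_{\phi_n}$ shows that their minimizers differ by $o(m_n^2)/m_n^3=o(\sigma_n)$.

*Remote case.* Let $u_0=t_0^2$. By (7),
$$N_{\phi_n}(s)/h^2=(1+o(1))\{nh^3P_{\phi_n}(u)^2+f(x)\,sW(s)/u\}+o(1).$$
Since $P_0$ changes sign at $u_0$, the functions $P_{\phi_n}$ have zeros tending to $u_0$. Consequently
$$\limsup_n\ \min_s N_{\phi_n}(s)/h^2\le2Rf(x)/u_0.\tag{11}$$

Let $u_*\in[0,\infty]$ be a limit point of minimizing values of $u$. Then $u_*>0$, because $sW(s)\ge c$. Also $P_0(u_*)=0$, because $nh^3\to\infty$, and so $u_*\le u_0$. Along this subsequence the term $f(x)sW(s)/u$ tends to $2Rf(x)/u_*$, so (11) forces $u_*\ge u_0$. Thus $u_*=u_0$.

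Whenever $u\to u_0$, Lemmas 1 and 2 give
$$s^2N_{\phi_n}''(s)=2nh^5\{(\partial P_0(u_0))^2+o(1)\}+O(h^2).$$
The zero is simple and $h^2=o(nh^5)$, so (9) holds. Strict convexity between any two minimizers gives uniqueness. □

**Lemma 4.** *Let $x$ be regular or remote, and put $\kappa=1$ or $\kappa=0$ respectively. Let $g_n\to f$ and $\phi_n=g_n+e\to f$, where $e=e_n$. Set $s=a_n(g_n)^2$, $\tilde s=a_n(\phi_n)^2$, $u=sv$, and*
$$Z=\frac{|P_e(u)|+|\partial P_e(u)|}u,\qquad Z'=|e(x)|+s|\partial W_e(s)|.$$
*Then $|\tilde s/s-1|=O(Z+Z')$. If $\liminf s>1$, then also*
$$|\tilde s/s-1|\ge c\,|P_e(u)+\kappa\,\partial P_e(u)|/u-o(Z)-O(Z').$$

*Proof.* Put $D=\{\partial N_{\phi_n}(s)-\partial N_{g_n}(s)\}/(nh^5u^2)$. By (8) and Lemma 3, $|\tilde s/s-1|=O(|D|)$. If $\liminf s>1$, both minimizers are interior for large $n$. The mean value theorem and (9) then give $|\tilde s/s-1|\asymp|D|$.

By (6), the numerator of $D$ equals
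$$2(n-1)h^5(P_e\,\partial P_{\phi_n}+P_{g_n}\partial P_e)+2h^3\{e(x)\partial P_{\phi_n}+g_n(x)\partial P_e\}+\partial W_e.$$
By Lemmas 2 and 3, $\partial P_{\phi_n}/u$ has a non-zero limit $d_0$, and $P_{g_n}/u\to\kappa d_0$. In both cases $nh^3u^3\ge c$, and hence $nh^2u\to\infty$. Dividing by $nh^5u^2$ yields
$$D=2d_0(P_e+\kappa\,\partial P_e)/u+o(Z)+O(Z').\qquad□$$

**Lemma 5.** *Suppose $x$ is not regular, $\phi_n\to f$, and $nh^5\|\phi_n''-f''\|_\infty^2\to0$. Then $a_n(\phi_n)\to\infty$.*

*Proof.* Otherwise, along a subsequence, $a_n(\phi_n)^2\to s_*<\infty$ and $\lambda_n\to\lambda$. By (7) and Lemma 2,
$$\min N_{\phi_n}\to f(x)\{\lambda s_*^2+W(s_*)\}.$$
If $\lambda=0$, a large fixed $s$ gives a smaller limit, which is a contradiction.

If $\lambda>0$, then $C_1\ne0$. As $x$ is not regular, $P_0(u_0)=0$ for some $u_0\in(0,\infty]$. This means $F_f[0,u_0]=F_f'(0)$, with the convention $F_f[0,\infty]=0$. Therefore
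$$P_f(u_0)=\frac{F_f'(0)-F_f[0,v]}{1-v/u_0}=-v\{C_1+o(1)\}.$$
Lemma 2(a) and the hypothesis give $nh^5\{P_{\phi_n}(u_0)-P_f(u_0)\}^2\to0$. Thus $N_{\phi_n}(u_0/v)\to f(x)\lambda$, which is again smaller. □

**Lemma 6.** *For $g\in\Sigma(\beta,L)$, $(\log n)/n\le b\le1$, $0\le j\le4$ and $n\ge8$, the estimator $\tilde f_b^{(j)}(y)$ has bias at most $Cb^{\beta-j}$ in absolute value and variance at most $C/(nb^{2j+1})$, uniformly in $y$. Moreover,*
$$\Pr\nolimits_g\Big(\|\tilde f_b^{(j)}-\mathrm E\tilde f_b^{(j)}\|_\infty>C\sqrt{\log n/(nb^{2j+1})}\Big)\le n^{-2}.$$

*Proof.* These bounds are standard. The first two follow from Taylor's formula and the boundedness of $g$. For the third we use Rosenthal's inequality in the following form (Pinelis, 1994, Theorem 4.1). For independent centred $\xi_i$ and $p\ge2$, with an absolute constant $C$,
$$\Big(\mathrm E\Big|\sum\xi_i\Big|^p\Big)^{1/p}\le C\Big\{\sqrt p\Big(\sum\mathrm E\xi_i^2\Big)^{1/2}+p\Big(\sum\mathrm E|\xi_i|^p\Big)^{1/p}\Big\}.$$

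Take $p=\log n$ and $\xi=b^j(\tilde f_b^{(j)}-\mathrm E\tilde f_b^{(j)})$. The function $q(y)=\Pr(|X_1-y|\le b)/b$ is bounded and has integral 2. Since $p\le nb\le e^p$, the inequality gives
$$\mathrm E|\xi(y)|^p+\mathrm E|b\xi'(y)|^p\le\big(C\sqrt{p/(nb)}\big)^pq(y).$$
Now $\|\xi\|_\infty^p\le p\int|\xi|^{p-1}|\xi'|$ and $p/b\le e^p$. Hölder's inequality yields $\mathrm E\|\xi\|_\infty^p\le(C\sqrt{p/(nb)})^p$ with a larger $C$. Markov's inequality finishes the proof. □

### Proof of Proposition 1

The expansion follows from (7) and Lemma 2(b). If $K$ is a normal scale mixture, its Fourier transform at $t$ is $\mathrm Ee^{-Y}$, where $Y=\Theta t^2/2$ and $\Theta>0$ is random. The transform of $J_s$ is then
$$\mathrm E\Big[e^{-Y}\Big\{1+\int_0^Ye^{-(s-1)r}dr\Big\}\Big].$$
This is non-negative and convex in $s$, so its square is convex. Plancherel's identity gives (A2). □

### Proof of Theorem 1

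Parts (i)–(iii) follow from Lemmas 3 and 5 with $\phi_n=f$. The limit of the MSE in (ii) follows from (7) and (11).

For (iv), a density cannot be convex on $\mathbb R$, so $f''<0$ on some maximal open interval. Its right end point $x_0$ is finite, because a non-negative strictly concave function on a right half-line is increasing and hence not integrable. Thus $f''(x_0)=0$. Also $f(x_0)>0$, since otherwise $f'(x_0)=0$ and $f$ would be negative just to the left of $x_0$.

Since $K$ and $SK$ are bounded and $\int f=1$, (5) gives $|F_f(u)|+|\partial F_f(u)|\le Cu^{-1/2}$ uniformly in $x$. Hence
$$uF_f[0,u]=-f(x)+O(u^{-1/2}),\qquad u^2\frac d{du}F_f[0,u]=f(x)+O(u^{-1/2}).$$
So there are $U,\delta>0$ such that, for all $x$ near $x_0$, the function $F_f[0,u]$ has positive derivative on $[U,\infty)$ and increases from below $-\delta$ to 0. For $x<x_0$ close enough to $x_0$, we have $F_f'(0)=\mu_2f''(x)/2\in(-\delta,0)$. Then $P_0$ has exactly one zero in $[U,\infty)$, and it is simple. All these points are remote. □

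### Proof of Theorem 2

(i) Take any $g_n\in\mathcal F_n$ and put $e=\tilde f_b-g_n$. By Lemma 6, with probability at least $1-5n^{-2}$ under $g_n$,
$$\|e^{(j)}\|_\infty\le Cb^{\beta-j}\sqrt{\log n},\qquad0\le j\le4.\tag{12}$$
On this event $\tilde f_b$ lies in a deterministic shrinking neighbourhood of $f$. Lemma 4 gives $|\tilde a/a_n(g_n)-1|\le C(Z+Z')$ for large $n$.

The quantities $Z$ and $Z'$ are evaluated at the deterministic point $u=a_n(g_n)^2h^2\sim(a_nh)^2=O(1)$. The mean square forms of Lemmas 1 and 2, with Lemma 6, give
$$\{\mathrm E(Z+Z')^2\}^{1/2}\le C\{\min(b^{\beta-2}/u,\ b^{\beta-4})+b^\beta\}=O(\epsilon_n).$$
Markov's inequality proves (i).

(ii) We use Le Cam's two-point method (Tsybakov, 2008, Chapter 2). Choose $\psi\in C_c^\infty$ with $\int\psi=0$ and $\psi''(0)\psi^{(4)}(0)\ne0$. Form $P_\psi(z)$ at the point 0, with $v'$ in place of $v$. By Lemma 2(b) applied to $\psi$, there are $c>0$ and $0<z_0<z_1$ such that
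$$|P_\psi(z)+\kappa\,\partial P_\psi(z)|\ge c\min(z,1)\tag{13}$$
for all sufficiently small $v'$ and all $z\ge v'$ outside $(z_0,z_1)$.

Let $u=(a_nh)^2$. Put $\ell=b$ if $u\ge z_1b^2$, and $\ell=b\sqrt{z_1/z_0}$ otherwise. Then $z=u/\ell^2\notin(z_0,z_1)$. Also $v'=v/\ell^2\to0$, by (A3) and $\beta>4$. Define
$$e(y)=\gamma\ell^\beta\psi((y-x)/\ell),\qquad f_1=f+e.$$
For a small fixed $\gamma>0$ and large $n$, $f_1$ is a density in $\mathcal F_n$, because $f(x)>0$ and $L'<L$. Furthermore $n\int e^2/f\le C\gamma^2$. Decreasing $\gamma$ if necessary, the two laws of the sample are within $1/2$ in total variation.

Rescaling gives $P_e(u)=\gamma\ell^{\beta-2}P_\psi(z)$, and likewise for $\partial P_e$. By (13), $|P_e+\kappa\,\partial P_e|/u\ge c'\epsilon_n$. Lemmas 1 and 2 give $Z=O(\epsilon_n)$ and $Z'=O(b^\beta)=o(\epsilon_n)$. By Lemma 4,
$$|a_n(f_1)/a_n(f)-1|\ge c''\epsilon_n.$$
For small $c$, the events $\{|\check a/a_n(g)-1|<c\epsilon_n\}$, for $g=f$ and $g=f_1$, are disjoint. The two error probabilities therefore sum to at least $1/2$.

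(iii) Since $W$ is positive, convex and tends to zero, $W'(1)<0$. The hypothesis gives $nh^9\asymp1$, $\Psi_n'(1)\ge c>0$ and $\sigma_n=1$ for large $n$. For any $\phi_n\to f$, the minimizer of $N_{\phi_n}$ tends to 1 by Lemma 3. By (10), the derivative at this minimizer is eventually positive, so the minimizer equals 1. Apply this to $f$, and to $\tilde f_b$ on the event (12). □

### Proof of Proposition 2

Let $\chi(a)$ be the left side of (2). For $a>1$,
$$\frac{a\chi'(a)}{\chi(a)}=\frac{20a^5+10a^2}{4a^5+5a^2-1}-\frac{6a^2}{a^2-1}-5\le-6.$$
Thus $\chi$ is a diffeomorphism from $(1,\infty)$ onto $(0,\infty)$. The right side of (2) stays in a compact subset of $(0,\infty)$, and by Lemma 6 it is estimated with error $O_p(b^{\beta-4})$. This proves the upper bound.

The perturbation in the proof of Theorem 2(ii), with $\ell=b$, changes $f^{(4)}(x)$ by exact order $b^{\beta-4}$ and $f(x)$ by $O(b^\beta)$. It therefore changes $a_x^*$ by exact order $b^{\beta-4}$, and the same two-point argument applies. □

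### Proof of Theorem 3

Let $\Omega_n$ be the event (12) with $g_n=f$. Write $\phi=\tilde f_b$, $s_n=a_n^2$ and $\tilde s=\tilde a^2$. All $o(1)$ terms on $\Omega_n$ below are uniform on that event. There,
$$nh^5\|\phi''-f''\|_\infty^2\le C(h/b)^5\log n\to0.$$
By Lemma 3 at a regular point, and Lemma 5 otherwise, $|1/\tilde s-1/s_n|\le\delta_n$ on $\Omega_n$ for a deterministic $\delta_n\to0$.

*Bias.* Put $Y_\phi=\sqrt{nh}\,B_\phi$. On $\Omega_n$, Lemma 2(a) gives $\sup_s|Y_\phi-Y_f|=o(1)$. Let $I$ be the closed interval between $s_n$ and $\tilde s$. As $W$ is a continuous function of $1/s\in[0,1]$, it varies by $o(1)$ on $I$. Since $N_f(1)$ and $N_\phi(1)$ are bounded, (7) and minimality imply
$$|Y_f(s_n)|=\min_I|Y_f|+o(1),\qquad|Y_\phi(\tilde s)|=\min_I|Y_\phi|+o(1).$$
Hence $|Y_f(\tilde s)|=\min_I|Y_f|+o(1)$ too. If $Y_f$ has the same sign at both ends of $I$, its two values differ by $o(1)$. Otherwise $\min_I|Y_f|=0$, and both values are $o(1)$. In either case,
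$$Y_f(\tilde s)-Y_f(s_n)=o(1)\quad\text{on }\Omega_n.$$

*Stochastic part.* Let $\zeta(r)=\sqrt{nh}\{\hat f_{a,h}(x)-\mathrm E\hat f_{a,h}(x)\}$, where $r=a^{-2}\in[0,1]$. Its derivative is obtained by replacing $J_s$ with $-s\partial H_s$. The proof of Lemma 1 shows that $\mathrm E\zeta'(r)^2\le\|f\|_\infty\|s\partial H_s\|_2^2\le C$. By the Cauchy–Schwarz inequality,
$$\mathrm E\big[1_{\Omega_n}\{\zeta(1/\tilde s)-\zeta(1/s_n)\}^2\big]\le\delta_n\int_0^1\mathrm E\zeta'(r)^2dr\to0.$$

*Conclusion.* The kernels $J_s$ are uniformly bounded, so $|\hat f_{a,h}(x)|\le C/h$ for all $a$. Since $nh\cdot h^{-2}\Pr(\Omega_n^c)\to0$, we obtain
$$nh\,\mathrm E\{\hat f_{\tilde a,h}(x)-\hat f_{a_n,h}(x)\}^2\to0.$$
By (7), $nhM_f(a_n)\ge C_2+o(1)$. The triangle inequality in mean square completes the proof. □

### Proof of Theorem 4

By Lemma 6, for large $n$ and with probability $1-O(n^{-2}\log n)$, we have $\|\tilde f_b^{(j)}-\mathrm E\tilde f_b^{(j)}\|_\infty\le\tau_j(b)/4$ for all grid values $b$ and all $j\le4$. Let $b_*$ be the largest grid value whose bias bounds satisfy $Cb^{\beta-j}\le\tau_j(b)/4$. Then $b_*\asymp(\omega_n/n)^{1/(2\beta+1)}$.

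On the event just described, $b_*$ passes the test defining $\hat b$. So $\hat b\ge b_*$, and
$$\|\tilde f_{\hat b}^{(j)}-f^{(j)}\|_\infty\le\tfrac32\tau_j(b_*)=O(b_*^{\beta-j}),\qquad0\le j\le4.\tag{14}$$
By the Borel–Cantelli lemma, (14) holds almost surely for all large $n$, and it does not involve $h$. Lemmas 1, 2(a) and 4 then give $|\tilde a/a_n-1|=O(\bar\epsilon_n)$ along every sequence $h\in[\underline h,\bar h]$, and hence uniformly.

Finally, $nh^5b_*^{2\beta-4}\asymp(h/b_*)^5\omega_n\to0$ and $nh\cdot h^{-2}n^{-2}\log n\to0$. The proof of Theorem 3 therefore applies with (14) in place of (12). □
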